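# THE PERTURBED OPTIMIZER AS A VOLUME

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving an assignment problem with noisy scores is a common substitute for sampling the Gibbs distribution on permutations. No noise makes the substitute exact at all scores, and its law has been computed for Gumbel noise and compared with the Gibbs distribution near zero scores. We determine the law for every noise with independent rows. The probability of an assignment is the volume of a union of $n$-dimensional boxes whose sides are single-row choice probabilities, and the formula persists under any matroid constraint. For Gumbel noise this volume is the probability that a randomly rescaled matrix has spectral radius at most one. It is also the expected share of the permutation's term in a complex Gaussian determinant. We then prove that on bounded scores the impossibility disappears as $n$ grows: Gumbel noise samples the Gibbs distribution with total variation error $O(n^{-1/2})$, and this rate is attained. Logistic and exponential noise are also asymptotically exact, whereas for Gaussian noise the worst-case error tends to one at every temperature. For arbitrary scores, all importance weights of Gumbel matching are at most $(en/h)^{13h}$, where $h$ is at most the rank of the exponentiated score matrix.

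## 1 Introduction

A softmax choice can be drawn by maximizing: give each score an independent standard Gumbel variable and keep the winner (Yellott, 1977). Perturb-and-MAP (Papandreou & Yuille, 2011) applies this recipe to structures built from many elements. Given an $n\times n$ score matrix $\theta$, it perturbs the $n^2$ entries and solves one assignment problem. The resulting permutation is then treated as a draw from the Gibbs distribution $p_\theta(\sigma)\propto\exp\sum_i\theta_{i\sigma(i)}$, whose normalizer is a permanent. Gumbel noise (Mena et al., 2018) and Gaussian noise (Berthet et al., 2020) are the usual choices.

Anonymous (2026) proved that for $n\ge3$ no score-independent noise reproduces $p_\theta$ at every $\theta$, and wrote the law under Gumbel noise as an integral of a determinant. The derivation of that integral uses special properties of Gumbel variables. Its comparison with $p_\theta$ is a Taylor expansion at $\theta=0$, while the impossibility proof sends scores to $\pm\infty$. These results leave open the case of a large problem, with scores of ordinary size and a noise picked by the user.

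> *What is the law of the perturbed optimizer under other noise? On a large problem, is that law close to the Gibbs distribution?*

The first question has one answer for all noise with independent rows (Theorem 1). Attach a potential to each column, and let $q_i$ be the probability that row $i$, choosing alone at these potentials, takes column $\sigma(i)$. As the potentials vary, the boxes $[0,q_1]\times\dots\times[0,q_n]$ sweep out a subset of the unit cube. Its volume is the probability that $\sigma$ is optimal. The entries within a row may be dependent and need not have densities. The requirement of distinct columns may be replaced by any matroid constraint, which covers rectangular assignments, data association and spanning arborescences.

For Gumbel noise the volume takes two further forms (Theorem 2). One is a sublevel set of a spectral radius. The other is

$$Q_\theta(\sigma)=\mathbb E\left[\frac{\operatorname{sgn}(\sigma)\prod_iX_{i\sigma(i)}}{\det X}\right],$$

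where $Q_\theta$ is the law of the output and $X$ has independent complex Gaussian entries of variances $e^{\theta_{ij}}$. No optimization appears on the right. Weighting the same average by $|\det X|^2$ gives the Gibbs distribution.

The answer to the second question depends on the upper tail of the noise (Theorem 3). If the scores lie in an interval of length $\Delta$, Gumbel noise has total variation error at most $e^{4\Delta}/(2\sqrt n)$. One call to an assignment solver therefore reproduces, in the limit, the joint law of all $n$ assigned entries. The error also vanishes for every noise whose density approaches $e^{-t}$ fast enough. For Gaussian noise it tends to one on some scores in $\{-1,0,1\}$, however the temperature is tuned.

For unrestricted scores the volume still controls the importance weights. They satisfy $p_\theta/Q_\theta\le(en/h)^{13h}$, where $h$ is the sum of the row maxima of the Sinkhorn scaling of $\exp\theta$ (Theorem 4). The exponent is optimal up to a factor of order $\log(en/h)$.

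## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{vol}$ for Lebesgue measure, $\rho$ for the spectral radius and $\|\cdot\|_F$ for the Frobenius norm. The matrix $P_\sigma$ has ones at the entries $(i,\sigma(i))$ and zeros elsewhere. For distributions on a finite set, $\mathrm{TV}(p,Q)=\frac12\sum|p-Q|$ and $\chi^2(p,Q)=\sum p^2/Q-1$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$.

### 2.1 Transversal Bases

Let a finite set $E$ be partitioned into blocks $E_1,\dots,E_n$, and let $\mathcal M$ be a matroid of rank $n$ on $E$. A *transversal basis* is a basis $B=\{b_1,\dots,b_n\}$ of $\mathcal M$ with $b_i\in E_i$.

Assignments of $n$ rows to $N\ge n$ columns are transversal bases. The block $E_i$ consists of the allowed entries of row $i$, and a set is independent if it has at most $n$ entries, all in distinct columns. Spanning arborescences with a given root are another instance, with $E_i$ the arcs entering the $i$th non-root vertex and $\mathcal M$ the cycle matroid.

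Fix a transversal basis $B$. For $e\in E$ let

$$K(e)=\{k\in[n]:(B\setminus\{b_k\})\cup\{e\}\text{ is a basis of }\mathcal M\}.$$

A vector $y\in\mathbb R^n$ gives each element the *potential* $y(e)=\max_{k\in K(e)}y_k$, with $\max\varnothing=-\infty$. In particular $y(b_i)=y_i$. For an assignment $\sigma$, the entries of column $\sigma(k)$ have potential $y_k$, and those of an unused column have potential $\max_ky_k$.

### 2.2 Noise and Choice Probabilities

Given scores $\theta\in\mathbb R^E$ and noise $\xi\in\mathbb R^E$ of law $\nu$, the perturbed scores are $W=\theta+\xi$. The *perturbed optimizer* returns a transversal basis maximizing $\sum_{e\in B}W_e$, and $Q^\nu_\theta$ denotes its law. At temperature $c$ the noise is $c\xi$ and the law is $Q^\nu_{\theta/c}$. *Gumbel matching* is the case of square assignments with independent standard Gumbel entries, $\mathbb P(\xi_{ij}\le t)=\exp(-e^{-t})$. Its law is written $Q_\theta$.

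**Definition 1** (choice probabilities)**.** For a transversal basis $B$ and $y\in\mathbb R^n$, the choice probability of block $i$ is

$$q_i(y)=\mathbb P\big(W_{b_i}+y_i\ge W_e+y(e)\ \text{ for all }e\in E_i\big).$$

It involves the noise of one block only. Under standard Gumbel noise it is the softmax probability $\exp(\theta_{b_i}+y_i)/\sum_{e\in E_i}\exp(\theta_e+y(e))$.

## 3 The Volume Formula

The proofs for this section are in Appendices A and B.

### 3.1 Independent Blocks

**Theorem 1** (volume formula)**.** *Suppose that the noise vectors $(\xi_e)_{e\in E_i}$, $i\in[n]$, are independent. For all scores and every transversal basis $B$,*

$$\mathbb P(B\text{ is optimal})=\operatorname{vol}\ \bigcup_{y\in\mathbb R^n}\ \prod_{i=1}^n\,[0,q_i(y)].$$

*When ties have probability zero, this volume is $Q^\nu_\theta(B)$.*

By duality, $B$ is optimal exactly when some $y$ makes every block choose its element of $B$. The potentials acceptable to all blocks other than $i$ are closed under coordinatewise minima. Up to a limit, they therefore contain one point that is most favorable to $b_i$, whatever the noise of block $i$ is. Block $i$ needs to be tested at that point only, and the test is passed with the same probability if the block's noise is replaced by one uniform variable $U_i$ and the rule $U_i\le q_i(y)$. Making this replacement in each block in turn gives the volume.

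The formula reduces a probability over $|E|$ variables to a volume in $n$ dimensions. It also lets different noise laws be compared one block at a time, since raising the choice probabilities can only enlarge the union. For Gumbel matching at zero scores the union is, up to a null set, the simplex $\{u\ge0:\sum_iu_i\le1\}$, of volume $1/n!$.

### 3.2 Gumbel Matching

From here on $n\ge2$, and the assignments are square unless stated otherwise. Let $A_{ij}=e^{\theta_{ij}}$, and let $A_\sigma=P_\sigma^\top A$ be $A$ with its rows reordered so that $\sigma$ lies on the diagonal. Put

$$V_\sigma=\{v\in[0,\infty)^n:\rho(\operatorname{diag}(v)A_\sigma)\le1\}.$$

**Theorem 2** (spectral radius and Gaussian determinant)**.** *Let $\theta\in\mathbb R^{n\times n}$ and let $\sigma$ be a permutation.*

*(a) With $U_1,\dots,U_n$ independent and uniform on $[0,1]$,*

$$Q_\theta(\sigma)=\mathbb P\Big(\rho\big[\,U_i\,e^{\theta_{i\sigma(k)}-\theta_{i\sigma(i)}}\big]_{i,k}\le1\Big)=e^{\langle\theta,P_\sigma\rangle}\operatorname{vol}V_\sigma .$$

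*(b) Let $X_{ij}=e^{\theta_{ij}/2}g_{ij}$ with independent standard complex Gaussian $g_{ij}$, and let $t_\sigma=\operatorname{sgn}(\sigma)\prod_iX_{i\sigma(i)}$. Then $t_\sigma/\det X$ is integrable and*

$$Q_\theta(\sigma)=\mathbb E\,[\,t_\sigma/\det X\,].$$

The terms $t_\sigma$ are orthogonal and $\mathbb E|t_\sigma|^2=e^{\langle\theta,P_\sigma\rangle}$. Part (b) thus locates the whole difference between the two laws in the order of a division and an expectation:

$$Q_\theta(\sigma)=\mathbb E\,\frac{t_\sigma\,\overline{\det X}}{|\det X|^2},\qquad p_\theta(\sigma)=\frac{\mathbb E\,[t_\sigma\,\overline{\det X}]}{\mathbb E\,|\det X|^2}.$$

Sums over permutations can now be carried out inside the expectation. For example, Gumbel matching uses the entry $(i,j)$ with probability $\mathbb E[X_{ij}(X^{-1})_{ji}]$. Its generating function $\sum_\sigma Q_\theta(\sigma)\prod_is_{i\sigma(i)}$ equals $\mathbb E[\det(s_{ij}X_{ij})/\det X]$.

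## 4 Asymptotic Exactness

This section lets $n$ grow at scores of fixed range. The proofs are in Appendix C.

**Theorem 3** (asymptotic exactness)**.** *In (a) and (b), let the entries of $\theta\in\mathbb R^{n\times n}$ lie in an interval of length $\Delta$.*

*(a) Gumbel matching satisfies*

$$\mathrm{TV}(p_\theta,Q_\theta)\le\frac{e^{4\Delta}}{2\sqrt n},\qquad \log\big(1+\chi^2(p_\theta,Q_\theta)\big)\le\frac{e^{8\Delta}}n,\qquad\max_\sigma\Big|\log\frac{Q_\theta(\sigma)}{p_\theta(\sigma)}\Big|\le2e^{3\Delta}.$$

*For even $n$ there are scores with $\Delta=\log2$ and $\mathrm{TV}(p_\theta,Q_\theta)=\Omega(n^{-1/2})$.*

*(b) Let the noise entries be independent with a common density equal to $e^{-t}(1+O(e^{-at}))$ as $t\to\infty$, where $\frac12<a\le1$. Then*

$$\mathrm{TV}(p_\theta,Q^\nu_\theta)=O\big(n^{1/2-a}(\log n)^{1+2a}\big),$$

*with a constant depending only on $\Delta$ and the density. Logistic and exponential noise have $a=1$.*

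*(c) Let the noise entries be independent standard Gaussian variables. For every sequence of temperatures $c_n>0$ there are scores $\theta\in\{-1,0,1\}^{n\times n}$ with $\mathrm{TV}(p_\theta,Q^\nu_{\theta/c_n})\to1$.*

At these scores the Gibbs probabilities of two permutations can differ by a factor $e^{\Delta n}$, so part (a) lies outside the reach of an expansion at zero. By Theorem 2(a), the ratio $Q_\theta(\sigma)/p_\theta(\sigma)$ is proportional to $\operatorname{vol}V_\sigma$. A transposition changes this volume by a factor $1+O(1/n)$, and a function with such small increments fluctuates by $O(n^{-1/2})$ under $p_\theta$.

Part (b) applies the volume formula to censored Gumbel noise and shows that only $O(n\log^2n)$ large entries affect the output. In part (c), the curvature of the Gaussian tail distorts the scores by a quadratic term of order $1/\log n$. No temperature removes this term, and the $n$ assigned entries reveal it.

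Part (a) also gives a sampler for $n\times N$ assignments. Append $N-n$ rows with a constant score in the same interval, perturb them like the others, and discard them after optimizing. Each assignment has $(N-n)!$ completions of equal weight, so the output is within $e^{4\Delta}/(2\sqrt N)$ of the rectangular Gibbs distribution.

## 5 Importance Weights

The estimator of Anonymous (2026) corrects draws of Gumbel matching by estimated importance weights. By Theorem 3(a), the exact weights $p_\theta/Q_\theta$ have variance $O(1/n)$ at bounded scores. The next theorem, proved in Appendix D, assumes nothing about the scores.

Let $S$ be the doubly stochastic matrix obtained by rescaling the rows and columns of $A$ (Sinkhorn, 1964), and put

$$h=\sum_i\max_jS_{ij}.$$

**Theorem 4** (weights at arbitrary scores)**.** *For every $\theta\in\mathbb R^{n\times n}$ one has $1\le h\le\operatorname{rank}A$, and for every permutation $\sigma$,*

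$$p_\theta(\sigma)\le(en/h)^{13h}\,Q_\theta(\sigma).$$

*There is an absolute constant $\kappa>1$ such that, for $1\le k\le n/2$, some scores have $h\le2k+1$ and $\max_\sigma p_\theta(\sigma)/Q_\theta(\sigma)\ge\kappa^k$.*

The weights are therefore polynomially bounded when $A$ has bounded rank or when $S$ has entries $O(1/n)$. They are subexponential whenever the largest entry of $S$ tends to zero. No lower bound on the entries and no spectral gap is required. The proof maps independent truncated exponential variables into $V_\sigma$ and bounds the volume from below by the entropy of the image.

## 6 Related Work

The closest work is Anonymous (2026), which poses the problem of comparing the two laws and proves the determinant integral for Gumbel matching. Lemma B.2 below is that integral in other coordinates. We rederive it from Theorem 1 and use it for Theorems 2(b) and 3(a). Papandreou & Yuille (2011) described the law as the noise mass of a cone in the space of all scores. Struminsky et al. (2021) obtain probabilities for the execution traces of recursive algorithms under exponential noise. For subsets, Bondesson et al. (2006) compare Pareto sampling, which is a logistic perturbed optimizer, with Sampford and conditional Poisson sampling.

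Exact results on random assignment have mostly concerned the optimal value. For exponential costs, its mean is known (Linusson & Wästlund, 2004; Nair et al., 2005), and Wästlund (2026) computes its moment generating function. Xu (2026) expresses the mean for identically distributed rows through optimal transport to Dirichlet masses. Mordant (2026) derives an exact density of dual potentials and uses the matrix-tree theorem in proving a central limit theorem. Theorem 1 concerns which assignment is optimal when the rows have different laws. We know of no earlier form of it or of the two identities of Theorem 2.

Several of the tools have precedents. Replacing a random set of triggers by one uniform threshold is familiar from epidemics and influence models (Sellke, 1983; Kempe et al., 2003), and exchanging independent blocks one at a time is Lindeberg's method. The proof of Theorem 2(b) is a change of variables of Kac–Rice type (Edelman & Kostlan, 1995). The identity $\mathbb E|\det X|^2=\operatorname{per}A$ underlies the estimators of Godsil & Gutman (1981) and Barvinok (1999). The expression $X_{ij}(X^{-1})_{ji}$ is, for a deterministic Kasteleyn matrix, the edge probability of a planar dimer model (Kenyon, 1997). Setting every $U_i=\frac12$ in Theorem 2(a) gives the eigenvalue threshold at which an assignment minimizes the Bethe free energy (Vontobel, 2013). Lemma C.2 is a recursive coupling in the manner of Goldberg et al. (2005).

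Factors similar to that of Theorem 4 occur in rejection sampling for dense permanents (Huber & Law, 2008) and in the Sinkhorn approximation at low nonnegative rank (Anari et al., 2021). Those results concern other procedures. Markov chain methods approximate all nonnegative permanents in polynomial time (see Chen et al., 2026), whereas the results here describe what a single perturbed optimization returns.

## 7 Conclusion

With independent blocks, the law of the perturbed optimizer over transversal bases is a volume determined by single-block choice probabilities (Theorem 1). For Gumbel matching it is both a spectral-radius probability and an expected share of a Gaussian determinant (Theorem 2). On bounded scores it approaches the Gibbs distribution under Gumbel, logistic and exponential noise, and fails to do so under Gaussian noise (Theorem 3). Two questions remain open: whether the exponential dependence on $\Delta$ can be replaced by an expansion condition on $S$, and whether the bound of Theorem 4 can be lowered to $e^{O(h)}$.

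## References

N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*, 2021.

Anonymous. The law of the perturbed optimizer. Submission to ICLR 2027, 2026.

A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures & Algorithms*, 14, 1999.

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

L. Bondesson, I. Traat, and A. Lundqvist. Pareto sampling versus Sampford and conditional Poisson sampling. *Scandinavian Journal of Statistics*, 33, 2006.

X. Chen, H. Guo, E. Vigoda, and X. Yang. An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32, 1995.

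G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42, 1981.

D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29, 1981.

A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 2, 1981.

C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, 1981.

L. A. Goldberg, R. Martin, and M. Paterson. Strong spatial mixing with fewer colors for lattice graphs. *SIAM Journal on Computing*, 35, 2005.

M. Huber and J. Law. Fast approximation of the permanent for very dense problems. *SODA*, 2008.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

R. Kenyon. Local statistics of lattice dimers. *Annales de l'IHP, Probabilités et Statistiques*, 33, 1997.

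S. Linusson and J. Wästlund. A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128, 2004.

G. Mena, D. Belanger, S. Linderman, and J. Snoek. Learning latent permutations with Gumbel-Sinkhorn networks. *ICLR*, 2018.

G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

C. Nair, B. Prabhakar, and M. Sharma. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27, 2005.

G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *ICCV*, 2011.

T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 20, 1983.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

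K. Struminsky, A. Gadetsky, D. Rakitin, D. Karpushkin, and D. Vetrov. Leveraging recursive Gumbel-Max trick for approximate inference in combinatorial spaces. *NeurIPS*, 2021.

P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 59, 2013.

J. Wästlund. Moment generating functions in combinatorial optimization: Bipartite matching. arXiv:2602.07563, 2026.

Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

## A The Volume Formula

### A.1 Random Difference Constraints

**Lemma A.1** (replacement)**.** *Let $\omega_1,\dots,\omega_n$ be independent random vectors in $[-\infty,\infty)^n$. Put*

$$C_i=\{y\in\mathbb R^n:y_i-y_k\ge\omega_{ik}\text{ for all }k\in[n]\},\qquad q_i(y)=\mathbb P(y\in C_i).$$

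*Then $\mathbb P(\bigcap_iC_i\ne\varnothing)=\operatorname{vol}\bigcup_y\prod_i[0,q_i(y)]$.*

*Proof.* Let $U_1,\dots,U_n$ be independent uniform variables, independent of the $\omega_i$, and put $C_i'=\{y:q_i(y)\ge U_i\}$. The volume in the statement is $\mathbb P(\bigcap_iC_i'\neq\varnothing)$.

*Monotone sets.* Call $C\subseteq\mathbb R^n$ $i$-monotone if it is closed and

$$y\in C,\quad y'_i-y'_k\ge y_i-y_k\text{ for all }k\quad\Longrightarrow\quad y'\in C.$$

The set $C_i$ is $i$-monotone. So is $C'_i$, because $q_i(y)$ is the joint distribution function of $\omega_i$ evaluated at $(y_i-y_k)_k$, and distribution functions are nondecreasing and upper semicontinuous.

An $i$-monotone set is invariant under adding a constant to all coordinates. It is also closed under coordinatewise minima. Indeed, if $z=\min(y,y')$ and, say, $z_i=y_i$, then $z_i-z_k\ge y_i-y_k$ for all $k$.

For any selection of the sets $C_k,C_k'$, having a common point in $[-m,m]^n$ is a closed condition on $(\omega,U)$. All events below are therefore measurable.

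*One replacement.* Fix $i$, and condition on $C'_k$ for $k<i$ and on $C_k$ for $k>i$. Let $L$ be the intersection of these sets with $\{y_i=0\}$. It suffices to show that $C_i$ and $C'_i$ meet $L$ with the same probability, since we can then exchange the sets for $i=1,\dots,n$ in turn. This is clear if $L$ is empty.

Otherwise, for all large $m$, the set $L\cap[-m,\infty)^n$ is nonempty, closed and closed under minima. A minimizer $y^{(m)}$ of the coordinate sum on this set exists and is its least element. The points $y^{(m)}$ decrease with $m$, and every point of $L$ lies above one of them. All have $i$th coordinate zero.

Hence an $i$-monotone set meets $L$ if and only if it contains some $y^{(m)}$, in which case it contains all later ones. Each of $C_i$ and $C_i'$ contains a fixed point $y$ with probability $q_i(y)$. Each therefore meets $L$ with probability $\lim_mq_i(y^{(m)})$. □

### A.2 Transversal Bases

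We use the weight-splitting theorem of Frank (1981). A common basis $B$ of two matroids has maximum $W$-weight among common bases if and only if $W=W'+W''$, where $B$ is a maximum $W'$-weight basis of the first matroid and a maximum $W''$-weight basis of the second. We also use the standard fact that a basis of one matroid has maximum weight if and only if no single exchange improves it.

*Proof of Theorem 1.* Take the partition matroid of the blocks as the first matroid and $\mathcal M$ as the second. Given a splitting, write $y_k=-W''_{b_k}$. The two maximality conditions read, for $e\in E_i$,

$$W_e-W''_e\le W_{b_i}+y_i\qquad\text{and}\qquad -W''_e\ge y(e).$$

For a given $y$, values $W''_e$ satisfying both exist exactly when $W_e+y(e)\le W_{b_i}+y_i$ for all $i$ and all $e\in E_i$. So $B$ is optimal if and only if $\bigcap_iC_i\neq\varnothing$, where

$$\omega_{ik}=\max\{W_e-W_{b_i}:e\in E_i,\ k\in K(e)\}.$$

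The vector $\omega_i$ depends only on block $i$, and $\mathbb P(y\in C_i)$ is the choice probability of Definition 1. Lemma A.1 gives the theorem. □

## B Gumbel Matching

Permuting the rows reduces both parts of Theorem 2 to $\sigma=\mathrm{id}$, for which $A_\sigma=A$.

### B.1 Spectral Radius

*Proof of Theorem 2(a).* With $x_k=e^{y_k}$, the choice probabilities are $q_i=A_{ii}x_i/(Ax)_i$. Let $u$ be a positive vector and put $v_i=u_i/A_{ii}$. Then $u$ lies in the union of Theorem 1 exactly when $\operatorname{diag}(v)Ax\le x$ for some $x>0$.

Such an $x$ forces $\rho(\operatorname{diag}(v)A)\le1$. Conversely, if the spectral radius is at most one, the Perron eigenvector is such an $x$. This proves the first equality. It also shows that, up to a null set, the union is the image of $V_{\mathrm{id}}$ under $v\mapsto(A_{ii}v_i)_i$, which proves the second. □

### B.2 Coordinates

**Lemma B.1** (change of variables)**.** *Let $C$ be a nonnegative $m\times m$ matrix and $b\in(0,\infty)^m$. The map $v_i=x_i/((Cx)_i+b_i)$ is a diffeomorphism from $(0,\infty)^m$ onto $\{v>0:\rho(\operatorname{diag}(v)C)<1\}$. Its Jacobian determinant is*

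$$\frac{\det(I-T)}{\prod_i((Cx)_i+b_i)}>0,\qquad T_{ik}=\frac{C_{ik}x_k}{(Cx)_i+b_i}.$$

*Proof.* We have $\operatorname{diag}(v)C=\operatorname{diag}(x)\,T\operatorname{diag}(x)^{-1}$, and $T$ has row sums below one. So the spectral radius is below one and $\det(I-T)>0$. The inverse map is $x=(I-\operatorname{diag}(v)C)^{-1}\operatorname{diag}(v)\,b$, which is positive by the Neumann series. Finally, $\partial v_i/\partial x_k=(\delta_{ik}-v_iC_{ik})/((Cx)_i+b_i)$. □

Let $\Sigma=\{w>0:\sum_jw_j=1\}$, with Lebesgue measure $dw$ in any $n-1$ of the coordinates. Define the stochastic matrix

$$T_\sigma(w)_{jl}=\frac{(A_\sigma)_{jl}\,w_l}{(A_\sigma w)_j}.$$

Let $d_r(\sigma,w)$ be the determinant of $I-T_\sigma(w)$ with row and column $r$ deleted. It is positive and is unchanged when $w$ is rescaled.

**Lemma B.2** (determinant integral, cf. Anonymous, 2026, Theorem 2)**.** *For every $r\in[n]$,*

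$$\operatorname{vol}V_\sigma=\int_{x>0,\ x_r=1}\frac{d_r(\sigma,x)}{\prod_i(Ax)_i}\,dx=\int_\Sigma\frac{d_r(\sigma,w)}{\prod_i(Aw)_i}\,dw .$$

*Proof.* Let $C$ be $A_\sigma$ without row and column $r$, and let $b$ be column $r$ of $A_\sigma$ without its diagonal entry. Write $v=(v',v_r)$. The spectral radius of a positive matrix increases strictly with the entries and exceeds that of each proper principal submatrix. So every positive $v\in V_\sigma$ has $\rho(\operatorname{diag}(v')C)<1$.

Parametrize these $v'$ by Lemma B.1 and set $x_r=1$. At $v_r=1/(A_\sigma x)_r$, the positive vector $x$ is an eigenvector of $\operatorname{diag}(v)A_\sigma$ with eigenvalue one. The fiber of $V_\sigma$ over $v'$ therefore has length $1/(A_\sigma x)_r$, which gives the first integral. The substitution $x=w/w_r$, $dx=w_r^{-n}dw$, gives the second. □

### B.3 The Gaussian Determinant

*Proof of Theorem 2(b). Integrability.* The $k$th leading principal minor of $X$ is the preceding one times $X_{kk}+a_k$. Neither that preceding minor nor $a_k$ involves $X_{kk}$. Since $X_{kk}$ has a bounded density on $\mathbb C$, we have $\sup_a\mathbb E|X_{kk}+a|^{-3/2}<\infty$. By induction $\mathbb E|\det X|^{-3/2}<\infty$, and Hölder's inequality makes $t_{\mathrm{id}}/\det X$ integrable.

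*The last row.* Let $X'$ be the leading block of size $n-1$, and let $c$ consist of the first $n-1$ entries of the last column. Put $z'=-X'^{-1}c$, $z=(z',1)$ and $x_j=|z_j|^2$. By the Schur complement formula, $\det X=\zeta\det X'$ with $\zeta=(Xz)_n$.

Given the first $n-1$ rows, $\zeta$ is complex Gaussian with variance $(Ax)_n$. Moreover, $X_{nn}$ equals $A_{nn}\zeta/(Ax)_n$ plus a centered Gaussian variable independent of $\zeta$. As $1/\zeta$ is integrable,

$$\mathbb E\,\frac{t_{\mathrm{id}}}{\det X}=\mathbb E\left[\frac{A_{nn}}{(Ax)_n}\cdot\frac{\prod_{i<n}X_{ii}}{\det X'}\right].$$

*The null vector as a variable.* At fixed $X'$, change variables from $c$ to $z'$. The real Jacobian of $c=-X'z'$ is $|\det X'|^2$, which turns $1/\det X'$ into $\overline{\det X'}$.

Now fix $z$. The density of row $i$, evaluated at $c_i=-(X'z')_i$, factors into the density of $(Xz)_i$ at zero and the conditional density of row $i$ of $X'$ given $(Xz)_i=0$. The first factor is $1/(\pi(Ax)_i)$. Writing $\mathbb E_z$ for the expectation under these $n-1$ conditions,

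$$\mathbb E\,\frac{t_{\mathrm{id}}}{\det X}=\int_{\mathbb C^{n-1}}\frac{A_{nn}}{\pi^{n-1}\prod_{i\le n}(Ax)_i}\ \mathbb E_z\det\big[X_{ii}\overline{X_{ik}}\big]_{i,k<n}\,dz'.$$

*The conditional determinant.* The rows remain independent under $\mathbb E_z$, so the expectation passes inside the determinant. Gaussian conditioning gives

$$\mathbb E_z\big[X_{ii}\overline{X_{ik}}\big]=A_{ii}\Big(\delta_{ik}-\frac{\bar z_iA_{ik}z_k}{(Ax)_i}\Big).$$

Conjugation by $\operatorname{diag}(\bar z')$ turns the matrix in parentheses into the leading block of $I-T_{\mathrm{id}}(x)$. The conditional expectation is therefore $d_n(\mathrm{id},x)\prod_{i<n}A_{ii}$.

The integrand now depends on $x$ alone, and integrating the phases of $z'$ replaces $dz'$ by $\pi^{n-1}dx$. By Lemma B.2 the result is $\prod_iA_{ii}\cdot\operatorname{vol}V_{\mathrm{id}}$, which is $Q_\theta(\mathrm{id})$ by part (a). □

## C Asymptotic Exactness

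In Appendices C.1 to C.4 we add a constant to the scores so that $1\le A_{ij}\le R=e^\Delta$.

### C.1 One Transposition

**Lemma C.1** (increments of the volume)**.** *If $\sigma'$ is obtained from $\sigma$ by exchanging two columns $j$ and $k$, then $\operatorname{vol}V_{\sigma'}\le(1+2R^3/n)\operatorname{vol}V_\sigma$.*

*Proof.* Fix $w\in\Sigma$. Write $T=T_\sigma(w)$, $d_r=d_r(\sigma,w)$ and $D=\sum_rd_r$, and use primes for $\sigma'$. Every entry of column $l$ of $T$ lies in $[w_l/R,\,Rw_l]$.

*Cofactors.* The kernel of $I-T$ is spanned by $\mathbf 1$, so its adjugate is $\mathbf 1d^\top$ and $d^\top(I-T)=0$. Hence

$$d_l=\sum_rd_rT_{rl}\ge Dw_l/R. \tag{C.1}$$

The rank-one update formula for determinants also gives $D=\det G$, where $G=I-T+\frac1n\mathbf 1\mathbf 1^\top$.

*Contraction.* Let $\mu$ be a row vector with zero sum. Then $\mu T$ has zero sum and equals $\mu(T-\mathbf 1w^\top/R)$. The matrix in parentheses is nonnegative with row sums $1-1/R$. Together with the bound on the columns of $T$, this gives

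$$\|\mu T\|_1\le(1-1/R)\|\mu\|_1,\qquad|(\mu T)_l|\le\tfrac12\|\mu\|_1Rw_l .$$

In particular $\mu G^{-1}=\sum_{m\ge0}\mu T^m$.

*The exchange.* Let $s=e_j-e_k$ be the difference of the two standard basis vectors. The matrix $T'$ is $T$ with rows $j$ and $k$ exchanged, so $G'=G+ss^\top T$. Therefore

$$\frac{D'}D=1+\sum_{m\ge1}s^\top T^ms\le1+\sum_{m\ge1}(1-1/R)^{m-1}R\,(w_j+w_k)=1+R^2(w_j+w_k).$$

By (C.1), $D'\le D+R^3(d_j+d_k)$. Integrate this inequality against $dw/\prod_i(Aw)_i$, which does not depend on the permutation. By Lemma B.2, $n\operatorname{vol}V_{\sigma'}\le(n+2R^3)\operatorname{vol}V_\sigma$. □

### C.2 Concentration

The distance between two permutations is the least number of transpositions leading from one to the other. For two laws, let $\mathcal W$ be the least expected distance over their couplings. For a positive square matrix $C$, let $\mu_C(\sigma)\propto\prod_iC_{i\sigma(i)}$.

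**Lemma C.2** (coupling)**.** *Let $C$ and $C'$ be $m\times m$ matrices with entries in $[1,R]$.*

*(i) For any columns $j$ and $k$, $\mathcal W\big(\mu_C(\cdot\mid\sigma(1)=j),\,\mu_C(\cdot\mid\sigma(1)=k)\big)\le R$.*

*(ii) If $C$ and $C'$ differ in only one row or only one column, then $\mathcal W(\mu_C,\mu_{C'})\le R-1$.*

*Proof.* Both claims are trivial for $m=1$. Assume them for $m-1$.

For (i), take a draw conditioned on $\sigma(1)=k$ and exchange columns $j$ and $k$, at the cost of one transposition. Row 1 now takes column $j$. The other rows follow the law of the matrix obtained from $C$ by overwriting column $k$ with column $j$ and then deleting row 1 and column $j$. This matrix differs in one column from the matrix that governs $\mu_C(\cdot\mid\sigma(1)=j)$. By (ii) for $m-1$, the total cost is at most $1+(R-1)$.

For (ii), inversion preserves distance, so we may assume that the matrices differ in row 1. Let $Z_j$ be the permanent left after deleting row 1 and column $j$. Under either law, $\sigma(1)=j$ has probability at least $Z_j/(R\sum_lZ_l)$. The two values of $\sigma(1)$ can thus be made equal with probability at least $1/R$. The conditional laws given $\sigma(1)$ do not involve row 1. So the cost is zero when the values agree and, by (i), at most $R$ in expectation when they differ. The total is at most $(1-1/R)R$. □

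*Proof of the upper bounds in Theorem 3(a).* Put $f=\log(Q_\theta/p_\theta)$. By Theorem 2(a) and Lemma C.1, a transposition changes $f$ by at most $2R^3/n$. Any two permutations are at distance less than $n$, and $\min f\le0\le\max f$. Hence $|f|\le2R^3$.

Reveal $\sigma(1),\dots,\sigma(n)$ under $p_\theta$. At each step the remaining rows follow $\mu_C$ for a submatrix $C$ of $A$. By Lemma C.2(i), the next increment of the Doob martingale of $f$ lies in an interval of length $2R^4/n$. Hoeffding's lemma gives

$$\mathbb E_{p_\theta}\,e^{\pm(f-\mathbb E_{p_\theta}f)}\le e^{R^8/(2n)}.$$

Since $\mathbb E_{p_\theta}e^f=1$, the plus sign bounds the Kullback–Leibler divergence $-\mathbb E_{p_\theta}f$ by $R^8/(2n)$. Pinsker's inequality then gives $\mathrm{TV}\le R^4/(2\sqrt n)$. Multiplying the bounds for the two signs gives $1+\chi^2=\mathbb E_{p_\theta}e^{-f}\le e^{R^8/n}$. □

### C.3 Sharpness of the Rate

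*Proof of the lower bound in Theorem 3(a).* Let $n=2m$ and split $[n]$ into two halves. Set $A_{ij}=2$ if $i$ and $j$ lie in the same half, and $A_{ij}=1$ otherwise. Then $T_\sigma(w)$ is stochastic of rank two. The sum $\sum_rd_r$ is the product of the nonzero eigenvalues of $I-T_\sigma(w)$, so it equals

$$2-\operatorname{tr}T_\sigma(w)=2-\sum_i\frac{A_{i\sigma(i)}w_{\sigma(i)}}{(Aw)_i}.$$

Average over $w$ with density proportional to $1/\prod_i(Aw)_i$. By symmetry, the mean of $A_{ij}w_j/(Aw)_i$ is $(1+\lambda_n)/n$ within a half and $(1-\lambda_n)/n$ across halves, for some $\lambda_n$. The mass $t$ of $w$ on the first half has density proportional to $(t(1-t))^{m-1}(2+t(1-t))^{-m}$, which concentrates at $\frac12$. Hence $\lambda_n\to\frac13$.

Let $k$ be the number of rows of the first half that $\sigma$ sends to the second half. By Lemma B.2, $Q_\theta(\sigma)/p_\theta(\sigma)$ is proportional to $1-\lambda_n+4\lambda_nk/n$, a number in $(0,2]$. Thus

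$$\mathrm{TV}(p_\theta,Q_\theta)\ge\frac{\lambda_n}n\,\mathbb E_{p_\theta}\big|k-\mathbb E_{p_\theta}k\big|.$$

Under $p_\theta$, the probability of the value $k$ is proportional to $\binom mk^24^{-k}$. Within $\sqrt n$ of the mode $m/3+O(1)$, consecutive probabilities have ratio $1+O(n^{-1/2})$. Every value therefore has probability $O(n^{-1/2})$, and the mean absolute deviation is $\Omega(\sqrt n)$. □

### C.4 Exponential Tails

*Proof of Theorem 3(b).* We may assume that $n$ is large. Put $\delta=4R^3(\log n)/n$ and define $\tau$ by $e^{-\tau}=2\delta\log n$. Let $\xi$ be standard Gumbel noise. Let $G_\sigma$ be the event that some column potentials $y$ satisfy

$$\theta_{i\sigma(i)}+\xi_{i\sigma(i)}+y_{\sigma(i)}\ge\theta_{ij}+\max(\xi_{ij},\tau)+y_j\qquad\text{for all }i,j.$$

We first show that $\mathbb P(G_\sigma)\ge(1-6/n)\,Q_\theta(\sigma)$. It suffices to take $\sigma=\mathrm{id}$.

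*Censored choice probabilities.* Let $x_j=e^{y_j}$ and $T_{ik}=A_{ik}x_k/(Ax)_i$. The maximum of $\theta_{ij}+\xi_{ij}+y_j$ over $j$ is Gumbel with location $\log(Ax)_i$ and is independent of the maximizing index. So Lemma A.1 expresses $\mathbb P(G_{\mathrm{id}})$ as the volume formed with

$$q_i^\tau(y)=T_{ii}\Big(1-\exp\big(-e^{-\tau}/\max_kT_{ik}\big)\Big).$$

For $v>0$, let $\varrho(v)=\rho(\operatorname{diag}(v)A)$, and let $x$ be the right Perron eigenvector, normalized to sum one. Call $v$ *good* if the matrix $T$ formed from this $x$ has all entries at most $\delta$. A good $v\in V_{\mathrm{id}}$ has $A_{ii}v_i=\varrho(v)T_{ii}\le T_{ii}$, and hence $(1-n^{-2})A_{ii}v_i\le q^\tau_i(\log x)$. Consequently

$$\mathbb P(G_{\mathrm{id}})\ge(1-n^{-2})^n\,Q_\theta(\mathrm{id})\,\frac{\operatorname{vol}\{v\in V_{\mathrm{id}}:v\text{ is good}\}}{\operatorname{vol}V_{\mathrm{id}}}.$$

*Most points are good.* Goodness depends only on the direction of $v$, and $\varrho$ is homogeneous of degree one. The last fraction is therefore the probability of goodness under the density proportional to $e^{-\varrho(v)}$ on $(0,\infty)^n$. Under that density $\varrho(v)$ has the $\mathrm{Gamma}(n,1)$ law.

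The left Perron eigenvector $\ell$ satisfies $\varrho\,\ell_k=\sum_i\ell_iv_iA_{ik}$, so its coordinates are within a factor $R$ of one another. Thus

$$\frac{\partial\varrho}{\partial v_k}=\frac{\ell_k(Ax)_k}{\ell^\top x}\ge\frac1R.$$

Shifting $v_k$ by $t$ in the integral now gives $\mathbb P(v_k>t)\le e^{-t/R}$. By a union bound and Chebyshev's inequality, with probability at least $1-5/n$ we have $\max_kv_k\le2R\log n$ and $\varrho\ge n/2$. In that case

$$T_{ik}\le Rx_k=Rv_k(Ax)_k/\varrho\le R^2v_k/\varrho\le\delta .$$

This proves the bound on $\mathbb P(G_\sigma)$. On $G_\sigma$ the permutation $\sigma$ is optimal, so these events are almost surely disjoint, and their union has probability at least $1-6/n$.

*Changing the noise.* Let $\xi'$ have law $\nu$. Both densities are $e^{-t}(1+O(e^{-at}))$. The squared Hellinger distance between the laws of $\max(\xi_{ij},\tau)$ and $\max(\xi'_{ij},\tau)$ is thus $O(e^{-(1+2a)\tau})$, the atom at $\tau$ contributing $O(e^{-(2+2a)\tau})$. Squared Hellinger distance is subadditive over independent entries. So the two noises can be coupled with equal censored matrices outside an event of probability

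$$O\big(n\,e^{-(1/2+a)\tau}\big)=O\big(n^{1/2-a}(\log n)^{1+2a}\big).$$

On $G_\sigma$ the assigned entries of $\xi$ almost surely exceed $\tau$. If the censored matrices agree, then $\xi'$ equals $\xi$ on these entries and is at most $\max(\xi,\tau)$ elsewhere. So $\sigma$ is optimal for $\xi'$ too, and the optimum is almost surely unique. Hence $\mathrm{TV}(Q_\theta,Q_\theta^\nu)$ is at most $6/n$ plus the last display. Part (a) completes the proof. □

### C.5 Gaussian Noise

*Proof of Theorem 3(c).* Draw the entries of $\theta$ independently and uniformly from $\{-1,0,1\}$. Let $\alpha(t)\propto e^t$ be a distribution on this set. Let $F_\theta$ be the set of permutations for which the empirical distribution of $\theta_{1\sigma(1)},\dots,\theta_{n\sigma(n)}$ is within $n^{-1/3}$ of $\alpha$ in each coordinate. We show that $p_\theta(F_\theta)=1-o(1)$ with probability bounded away from zero, while $\mathbb E\,Q^\nu_{\theta/c_n}(F_\theta)=o(1)$. By Markov's inequality, some $\theta$ then satisfies the claim.

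*The Gibbs distribution.* Let $Z=\operatorname{per}A$. Tilting by $e^{\langle\theta,P_\sigma\rangle}$ makes the scores along $\sigma$ independent with law $\alpha$. Hoeffding's inequality therefore gives

$$\mathbb E\sum_{\sigma\notin F_\theta}e^{\langle\theta,P_\sigma\rangle}=o(\mathbb EZ).$$

Let $\gamma=\mathbb EA_{11}^2/(\mathbb EA_{11})^2$. The ratio $\mathbb EZ^2/(\mathbb EZ)^2$ is the mean of $\gamma^{\mathrm{fix}}$, where $\mathrm{fix}$ counts the fixed points of a uniform permutation. It equals $\sum_{j\le n}(\gamma-1)^j/j!\le e^{\gamma-1}$. By the Paley–Zygmund inequality, $Z\ge\frac12\mathbb EZ$ with probability bounded away from zero. The first assertion follows.

*The assigned entries.* Write $c=c_n$, $W=\theta+c\xi$ and $\zeta_{ij}=(W_{ij}-1)/c$. With $\bar\Phi$ the standard Gaussian tail,

$$\tfrac13\bar\Phi(t)\le\mathbb P(\zeta_{ij}>t)\le\bar\Phi(t),\qquad\bar\Phi(t+\delta)\le e^{-t\delta}\,\bar\Phi(t)\quad(t,\delta\ge0).$$

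Define $b$ by $\bar\Phi(b)=1/n$, so that $b\sim\sqrt{2\log n}$. Put $\delta=b^{-1/2}$ and $k=\lceil ne^{-\sqrt b/2}\rceil=o(n/b^2)$. The expected number of entries with $\zeta_{ij}>b+\delta$ is at most $ne^{-\sqrt b}$. So with probability $1-o(1)$ there are at most $k$ of them.

Call an entry *high* if $\zeta_{ij}>b-\delta$. For large $n$ this has probability at least $e^{\sqrt b}/(9n)$. The probability that some $k\times k$ submatrix has no high entry is therefore at most

$$(en/k)^{2k}\exp\big(-k\,e^{\sqrt b/2}/9\big)=o(1).$$

Suppose that $2k$ entries of the optimal $\sigma$ are not high. On their rows, draw an arc $i\to i'$ when $(i,\sigma(i'))$ is high. A directed cycle would improve $\sigma$, so this graph is acyclic. Splitting a topological order in half then exhibits a $k\times k$ submatrix with no high entry.

Thus, with probability $1-o(1)$, all but $3k$ of the assigned entries satisfy $|\zeta_{ij}-b|\le\delta$. Call these assigned entries *regular*.

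*The scores given the perturbed scores.* The optimizer is a function of $W$. Given $W$, the scores are independent with laws

$$\alpha_{ij}(t)\propto\exp\big(t\beta_{ij}-t^2/(2c^2)\big),\qquad\beta_{ij}=W_{ij}/c^2 .$$

Let $\tilde\alpha$ be the average of these laws over the regular entries. By Hoeffding's inequality and the preceding step, outside an event of probability $o(1)$, membership of the optimizer in $F_\theta$ implies $\tilde\alpha=\alpha+o(b^{-2})$, with a deterministic error bound. We show that this is impossible for large $n$.

Put $\beta=(1+cb)/c^2$. Regular entries have $|\beta_{ij}-\beta|\le\beta\delta/b$. So $\tilde\alpha(1)/\tilde\alpha(-1)$ lies between $e^{2\beta(1-\delta/b)}$ and $e^{2\beta(1+\delta/b)}$. As $\alpha(1)/\alpha(-1)=e^2$, this forces $\beta=1+o(1)$, and hence $c=(1+o(1))b$.

Let $\langle\cdot\rangle$ denote the average over regular entries with weights proportional to $\alpha_{ij}(0)$. Then

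$$\frac{\tilde\alpha(1)\,\tilde\alpha(-1)}{\tilde\alpha(0)^2}=e^{-1/c^2}\langle e^{\beta_{ij}}\rangle\langle e^{-\beta_{ij}}\rangle\le e^{-1/c^2}\cosh(2\beta\delta/b)=1-\frac{1+o(1)}{b^2}.$$

The inequality holds because the product of the two averages is an average of $\cosh(\beta_{ij}-\beta_{i'j'})$. For $\alpha$ the same ratio is exactly one, which contradicts $\tilde\alpha=\alpha+o(b^{-2})$. □

## D Importance Weights

*Proof of Theorem 4. The parameter.* The sum of the row maxima is at least the sum of one column, so $h\ge1$. Let $j(k)$ be a column in which row $k$ of $S$ is largest. The matrix $[S_{i,j(k)}]_{i,k}$ has unit column sums, trace $h$ and rank at most $\operatorname{rank}A$. Its eigenvalues have modulus at most one, so $h\le\operatorname{rank}A$.

*Reduction to a volume.* Rescaling rows and columns changes neither law, so assume $A=S$. By Theorem 2(a),

$$p_\theta(\sigma)/Q_\theta(\sigma)=1/(\operatorname{per}S\cdot\operatorname{vol}V_\sigma).$$

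Every doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$ (Egorychev, 1981; Falikman, 1981). It remains to prove

$$\log\operatorname{vol}V_\sigma\ge n-13h\log(en/h). \tag{D.1}$$

Write $C=P_\sigma^\top S$ and $h_i=\max_kC_{ik}$. Then $\sum_ih_i=h$ and $\sum_kC_{ik}^2\le h_i$.

*Jensen's inequality.* Put $\varepsilon=h/n\le1$ and $L=\log(1+1/\varepsilon)\le1/\varepsilon$. Let $x_1,\dots,x_n$ be independent with density $(1+\varepsilon)e^{-x}$ on $(0,L)$, and let $\mu$ be their mean. Their survival function $\bar F$ is log-concave with $\bar F(0)=1$, so $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating over $s,t\ge0$ gives $\mathbb Ex_k^2\le2\mu^2$.

Apply Lemma B.1 with $b=\varepsilon\mathbf 1$, so that $T_{ik}=C_{ik}x_k/((Cx)_i+\varepsilon)$. Restrict the resulting integral for $\operatorname{vol}V_\sigma$ to $(0,L)^n$ and write it as an expectation over $x$. Jensen's inequality gives

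$$\log\operatorname{vol}V_\sigma\ge\mathbb E\log\det(I-T)-\sum_i\mathbb E\log\big((Cx)_i+\varepsilon\big)+n\mu-n\log(1+\varepsilon).$$

Since $\log t\le t-1$ and $\mathbb E(Cx)_i=\mu$,

$$\log\operatorname{vol}V_\sigma\ge n-2h+\mathbb E\log\det(I-T). \tag{D.2}$$

*The determinant.* The row sums of $T$ are at most $r=L/(L+\varepsilon)$, and $1/(1-r)\le2/\varepsilon^2$. By Schur's inequality, the squared moduli of the eigenvalues of $T$ sum to at most $\|T\|_F^2$. So $\operatorname{tr}T^m\le r^{m-2}\|T\|_F^2$ for $m\ge2$, and

$$-\log\det(I-T)=\sum_{m\ge1}\frac{\operatorname{tr}T^m}m\le\operatorname{tr}T+\|T\|_F^2\Big(\frac12+\log\frac2{\varepsilon^2}\Big). \tag{D.3}$$

*Two moments.* Let $t_{ik}=C_{ik}x_k/(Cx)_i\ge T_{ik}$ and $\beta_i=1-(Cx)_i/\mu$. Then $\sum_kt_{ik}=1$, $\mathbb E\beta_i^2\le h_i$, and

$$t_{ik}=C_{ik}x_k/\mu+t_{ik}\beta_i .$$

Squaring and summing over $k$ gives $\mathbb E\sum_kt_{ik}^2\le4h_i+2h_i=6h_i$. The same identity and the Cauchy–Schwarz inequality give $\mathbb Et_{ii}\le(1+\sqrt6)h_i$. Substituting these bounds into (D.3) and (D.2),

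$$\log\operatorname{vol}V_\sigma\ge n-(6+\sqrt6+6\log2)\,h-12h\log(n/h).$$

The constant in parentheses is less than 13, which proves (D.1).

*The lower bound.* For two rows with $\theta_{11}=s$ and the other scores zero, $p_\theta(\mathrm{id})$ is the logistic distribution function at $s$. By contrast, $Q_\theta(\mathrm{id})$ is the distribution function of a sum of two independent logistic variables. These functions differ, so some $2\times2$ score matrix has $\max p_\theta/Q_\theta=\kappa_0>1$.

Place $k$ copies of this matrix and one zero block of size $n-2k$ on the diagonal, and give every other entry the score $-\Lambda$. The last $n-2k$ rows of $A$ coincide, so $h\le\operatorname{rank}A\le2k+1$. As $\Lambda\to\infty$, both laws converge to products over the blocks, and both are uniform on the zero block. The weight of a suitable permutation thus tends to $\kappa_0^k$. Any $\kappa\in(1,\kappa_0)$ serves once $\Lambda$ is large. □
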